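# WELL-CONDITIONED TRIANGULAR FACTORS FOR SADDLE POINT AND SKEW-SYMMETRIC MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guarantees for the modified Cholesky algorithm of Cheng and Higham depend on the condition number of $L$ in a symmetric indefinite factorization $PAP^T=LDL^T$. For the standard pivoting strategies this number can be exponential in the dimension $n$. We prove that every real saddle point matrix with one positive and one negative semidefinite diagonal block has a factorization with $1\times1$ and $2\times2$ pivots in which $\|L\|_2$ and $\|L^{-1}\|_2$ are $O(n^4\log n)$. No assumption is made on rank or conditioning, and the factorization is rank revealing after every pivot. The same holds for real skew-symmetric matrices and, in $LDU$ form, for all real matrices with positive semidefinite symmetric part. A randomized strategy finds the pivots in expected polynomial time in exact arithmetic. It rests on an explicit monotone coupling of nonsymmetric determinantal distributions. The case of an arbitrary symmetric matrix is left open.

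**Key words.** symmetric indefinite factorization, modified Cholesky factorization, saddle point matrix, skew-symmetric matrix, rank-revealing factorization, determinantal distribution

**AMS subject classifications.** 65F05, 65F35, 60E15

## 1. Introduction

A real symmetric matrix $A$ can be factorized as

$$PAP^T=LDL^T, \tag{1.1}$$

with $P$ a permutation, $L$ unit lower triangular, and $D$ a direct sum of blocks of order 1 or 2. Following Moré and Sorensen [18], Cheng and Higham [8] obtain a nearby positive definite matrix $A+E$ by raising the small and negative eigenvalues of $D$. Their analysis reduces the quality of $A+E$ to the sizes of $L$ and $L^{-1}$. They also observe that a well-conditioned $L$ makes $D$ reflect the spectrum of $A$, and they propose using this to reveal rank.

Their pivoting strategy, the bounded Bunch–Kaufman (BBK) strategy [2], bounds the entries of $L$ but gives only $\|L^{-1}\|_2\le 3.781^{n-1}$. This raises three questions.

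Q1. Is there a pivot order for which $\|L\|_2$ and $\|L^{-1}\|_2$ are polynomial in $n$?

Q2. Can that order be rank revealing at every stage?

Q3. Can it be found in polynomial time?

We answer all three affirmatively for two classes of real matrices. A *saddle point matrix* will mean a symmetric matrix that, after a symmetric permutation, has the form

$$\begin{bmatrix}A_1&C^T\\ C&-A_2\end{bmatrix},\qquad A_1,\ A_2\ \text{positive semidefinite}. \tag{1.2}$$

The blocks may be singular, zero, or empty. This class contains the KKT matrices of convex optimization and the Hessians of convex–concave functions; see [3]. A matrix $B$ is *accretive* if $x^TBx\ge0$ for all real $x$. Skew-symmetric matrices are accretive, and (1.2) becomes accretive when its second block row is negated.

Throughout, $n\ge2$, singular values are in decreasing order, and

$$h=\ln(32n+1),\qquad \gamma=1+12hn^4 .$$

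**THEOREM 1.1.** *Let $A\in\mathbb R^{n\times n}$ be a saddle point matrix or an accretive matrix. There is a factorization $PAP^T=LDU$, with $P$ a permutation, $L$ and $U^T$ unit lower triangular, and $D$ block diagonal with blocks of order 1 or 2, that has the following properties.*

(a) *Each of $\|L\|_2$, $\|L^{-1}\|_2$, $\|U\|_2$, $\|U^{-1}\|_2$ is at most $\gamma$.*

(b) *Suppose a block of $D$ ends at position $k$, where $k\le\operatorname{rank}A$ and $k<n$. Then the leading $k\times k$ submatrix $A_{11}$ of $PAP^T$ and its Schur complement $S$ satisfy*

$$\sigma_{\min}(A_{11})\ge\gamma^{-2}\sigma_k(A),\qquad \|S\|_2\le\gamma^2\sigma_{k+1}(A).$$

(c) *If $A$ is symmetric or skew-symmetric then $U=L^T$.*

*A randomized algorithm computes such a factorization in an expected $O(n^6\log n)$ operations, counting exact real arithmetic, elementary functions, and uniform random numbers at unit cost.*

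We know of no earlier polynomial bound of type (a) for saddle point or skew-symmetric matrices. The closest results are of four kinds.

1. Complete pivoting has a quasi-polynomial bound on element growth [6]; see [7] for the skew-symmetric factorization. Small growth does not imply that $L^{-1}$ is small. Shah and Urschel [20] show that every matrix has a row permutation with polynomial growth, but a row permutation does not preserve symmetry.
2. Strong rank-revealing factorizations [14], [19] give polynomial bounds at one prescribed $k$. They do not control the other stages of the elimination.
3. If $A_1$ and $A_2$ in (1.2) are definite, every order admits a factorization [22]. The stability bounds, however, deteriorate as these blocks approach singularity [13].
4. Later modified Cholesky algorithms [10] reduce the worst-case cost of pivoting while still relying on bounds for the entries of $L$.

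Our approach is to choose the set $J$ of eliminated indices with probability proportional to $t^{|J|}$ times the corresponding principal minor of an accretive matrix. This is a form of volume sampling [9], known as a nonsymmetric determinantal point process [12]. One such set is easily shown to be a good pivot block. The difficulty is to make the sets for different $t$ nested.

For symmetric positive semidefinite matrices, nested sets exist by the domination theorems of Lyons [17] and of Borcea, Brändén, and Liggett [4]. Those theorems concern negatively dependent distributions. They do not apply here, since the two indices of a $2\times2$ pivot can be perfectly positively correlated. We construct the coupling from a covariance inequality that allows both signs. The idea of conditioning on one suitably chosen index at a time comes from Feder and Mihail [11].

Section 2 describes the strategy and section 3 proves Theorem 1.1. Section 4 gives the consequences for modified Cholesky factorization, and section 5 compares the strategy with BBK pivoting.

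## 2. The pivoting strategy

Let $B\ne0$ be accretive. Write $B_J$ for its principal submatrix on $J\subseteq\{1,\dots,n\}$, with $\det B_\emptyset=1$. Every $B_J$ is accretive, so it has no negative eigenvalue and $\det B_J\ge0$. For $t>0$ define the probability distribution

$$\mu_t(J)=\frac{t^{|J|}\det B_J}{\det(I+tB)} .$$

For a random set $J$, let $x_i$ be the indicator of $i\in J$ and let $N=|J|$.

A *pinning* is a pair of disjoint index sets $(G,F)$ for which the event $G\subseteq J\subseteq G\cup F$ has positive probability. The indices in $F$ are *free*. The *law* of the pinning is $\mu_t$ conditioned on this event. A free index $i$ is *determined* if $x_i$ is constant under that law. For any other free index put

$$\beta_i=\mathbb E[N\mid x_i=1]-\mathbb E[N\mid x_i=0]=\frac{\operatorname{Cov}(x_i,N)}{\operatorname{Var}(x_i)},$$

with all moments taken under the law of the pinning.

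Correlation bounds of the following kind were obtained from the theory of stable polynomials in [1]. We give a direct proof, which also shows how to compute $\beta_i$.

**LEMMA 2.1.** *For every $t>0$, every pinning, and every free index $i$ that is not determined, $0\le\beta_i\le2$.*

*Proof.* Adding $z_i$ to the $i$th diagonal entry of $B_{G\cup F}$, for each $i\in F$, gives a matrix with determinant

$$\sum_{G\subseteq J\subseteq G\cup F}\det B_J\prod_{i\in F\setminus J}z_i .$$

Let $W$ be this matrix when all $z_i=1/t$. Then $\det W>0$, and we put $K=t^{-1}(W^{-1})_F$. Taking $z_i=(1+s_i)/t$ and dividing by $\det W$ gives

$$\det\bigl(I+\operatorname{diag}(s)K\bigr)=\mathbb E\prod_{i\in F\setminus J}(1+s_i).$$

Comparing coefficients,

$$\Pr(J\cap T=\emptyset)=\det K_T\qquad(T\subseteq F). \tag{2.1}$$

Hence $\operatorname{Var}(x_i)=k_{ii}-k_{ii}^2$ and $\operatorname{Cov}(x_i,x_j)=-k_{ij}k_{ji}$ for $i\ne j$. Thus

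$$\beta_i=1-\frac{\sum_{j\ne i}k_{ij}k_{ji}}{k_{ii}-k_{ii}^2}. \tag{2.2}$$

Given $u\in\mathbb R^F$, extend it by zeros to $G\cup F$ and let $v=t^{-1}W^{-1}u$. Then $Ku=v_F$, and since $B$ is accretive,

$$u^TKu=t\,v^TWv\ge\|v_F\|_2^2=\|Ku\|_2^2 .$$

The $i$th unit vector gives $\sum_{j\ne i}k_{ji}^2\le k_{ii}-k_{ii}^2$. The same argument for $B^T$ gives $\sum_{j\ne i}k_{ij}^2\le k_{ii}-k_{ii}^2$. By the Cauchy–Schwarz inequality, the fraction in (2.2) has modulus at most 1. □

The basic step starts from the current set $J$. It fixes indices in their present state until at most two are free, and then considers adding those. To *pin* $i$ means to remove it from $F$ and, if $i\in J$, to add it to $G$. We write $a_+=\max(a,0)$.

**ALGORITHM STEP.** *Given $t>0$ and a set $J$ with $\det B_J>0$, this algorithm either leaves $J$ unchanged or adds one or two indices to it.*

1. Set $G=\emptyset$, $F=\{1,\dots,n\}$, and $c=1$.
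2. Pin all determined indices. If $|F|\le2$, go to step 5.
3. If $\beta_i=0$ for some $i\in F$, take the first such $i$ and set $\eta=0$. Otherwise set $\eta=\bigl(\sum_{j\in F}\beta_j^{-1}\bigr)^{-1}$ and draw $i\in F$ with probability $\eta/\beta_i$.
4. Replace $c$ by $c/(1-\eta)$, pin $i$, and go to step 2.
5. Let $\nu$ be the law of $(G,F)$ and let $\bar N=\mathbb E_\nu N$. With probability
$$\frac{c\,(\bar N-|J|)_+}{n(n-1)},$$
replace $J$ by a set $J'$ drawn with probability proportional to $(|J'|-\bar N)_+\,\nu(J')$.

The algorithm is well defined. Every pair $(G,F)$ encountered is a pinning, because its event contains the input set. Lemma 2.1 gives $\eta\le2/|F|$, so

$$c\le\prod_{m=3}^n\frac m{m-2}=\frac{n(n-1)}2 .$$

Since $\bar N-|J|\le2$ in step 5, the stated probability is at most 1. If a move occurs then $|J|<\bar N<|J'|$. The two sets agree outside $F$ and $|F|\le2$, so

$$J\subset J',\qquad |J'\setminus J|\in\{1,2\},\qquad \det B_{J'}>0. \tag{2.3}$$

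One call costs $O(n^3)$ operations. Initially $K=(I+tB)^{-1}$. When $i$ is pinned, (2.1) is maintained by the rank one update

$$k_{ab}\leftarrow k_{ab}-\frac{k_{ai}k_{ib}}{k_{ii}-x_i},$$

as the Schur determinant formula shows. All the $\beta_i$ then follow from (2.2) in $O(n^2)$ operations.

We call Algorithm STEP at increasing values $t=e^\tau$. To make the cost independent of the conditioning of $B$, we skip the ranges of $\tau$ in which a move is unlikely. Write $\det(I+tB)=\sum_kc_kt^k$, and let $r$ be the degree of this polynomial. We shall see that $r=\operatorname{rank}B\ge1$. The function

$$\ell(\tau)=\max_{k:\,c_k>0}(\ln c_k+k\tau)$$

is convex and piecewise linear, with at most $n$ breakpoints. Let $\mathcal T$ be the union of the intervals $[b-h,b+h]$ over the breakpoints $b$. Its measure is at most $2hn$. Let $\tau_-$ and $\tau_+$ be its least and greatest points.

Finally, if $\det B_J>0$ and $R$ is the complement of $J$, put

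$$X_J=B_J^{-1}B_{JR},\qquad Y_J=B_{RJ}B_J^{-1},\qquad S_J=B_R-B_{RJ}B_J^{-1}B_{JR},$$

and

$$M(J,t)=\begin{bmatrix}(tB_J)^{-1}&-X_J\\ Y_J&tS_J\end{bmatrix}. \tag{2.4}$$

The rows and columns of $M(J,t)$ keep their original indices.

**ALGORITHM DP** (determinantal pivoting). *Given an accretive $B\ne0$, this algorithm determines a complete sequence of pivots.*

1. Generate a Poisson process of rate $n(n-1)$ on $\mathcal T$.
2. Starting from $J=\emptyset$, call Algorithm STEP with $t=e^\tau$ at each point $\tau$ of the process, in increasing order. Let $\emptyset=J_0\subset J_1\subset\dots\subset J_m$ be the distinct sets visited. For $s<m$ let $t_s$ be the value of $t$ at which $J_s$ is left, and let $t_m=e^{\tau_+}$.
3. If
$$|J_m|=r\quad\text{and}\quad\sum_{s=1}^m\|M(J_s,t_s)\|_F\le\gamma-1, \tag{2.5}$$
return the pivots $T_s=J_s\setminus J_{s-1}$, $s=1,\dots,m$. Otherwise go to step 1.

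## 3. Analysis of the strategy

The main point is that Algorithm STEP carries the distributions $\mu_t$ into one another exactly.

**THEOREM 3.1.** *Let $B$ be accretive. Start at time $\tau_0$ from a set with distribution $\mu_{e^{\tau_0}}$. Apply Algorithm STEP, with $t=e^\tau$, at the points $\tau>\tau_0$ of a Poisson process of rate $n(n-1)$. Then the set $J(\tau)$ has distribution $\mu_{e^\tau}$ for every $\tau\ge\tau_0$. In particular, $\mu_t$ is stochastically increasing in $t$.*

*Proof.* Fix $t$, and let $p$ be a pinning with law $\nu$. For distinct $J,J'$ in the support of $\nu$, let $q^p(J,J')$ be $n(n-1)$ times the probability that the algorithm moves $J$ to $J'$ when it is started at step 2 from $p$ with $c=1$. We claim that

$$\sum_{J'}\nu(J')q^p(J',J)-\nu(J)\sum_{J'}q^p(J,J')=\bigl(|J|-\mathbb E_\nu N\bigr)\nu(J). \tag{3.1}$$

We use induction on $|F|$. Pinning a determined index changes neither $\nu$ nor $q^p$, so we may assume that there are none.

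Suppose $|F|\le2$. The flow out of $J$, which is the second term in (3.1), equals $(\bar N-|J|)_+\nu(J)$. The total flow is therefore

$$\mathbb E_\nu(\bar N-N)_+=\mathbb E_\nu(N-\bar N)_+ .$$

By the rule for drawing $J'$, the flow into $J$ is $(|J|-\bar N)_+\nu(J)$. Subtraction gives (3.1).

Suppose $|F|\ge3$, and let $\pi_i$ be the probability that step 3 selects $i$. In both cases of that step,

$$\pi_i\beta_i=\eta\qquad\text{for all }i\in F. \tag{3.2}$$

Let $p(i,J)$ be the pinning obtained by pinning $i$ according to $J$. Then

$$q^p(J,J')=\frac1{1-\eta}\sum_{i\in F}\pi_i\,q^{p(i,J)}(J,J').$$

The $i$th term connects only sets that agree at $i$. On each of the events $x_i=0$ and $x_i=1$, the measure $\nu$ is a constant multiple of the law of the refined pinning. By the induction hypothesis, the left side of (3.1) is thus

$$\frac{\nu(J)}{1-\eta}\sum_{i\in F}\pi_i\bigl(N-\mathbb E_\nu[N\mid x_i]\bigr),$$

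with the random variables evaluated at $J$. Now $\mathbb E_\nu[N\mid x_i]=\mathbb E_\nu N+\beta_i(x_i-\mathbb E_\nu x_i)$. By (3.2), the sum equals

$$N-\mathbb E_\nu N-\eta\sum_{i\in F}(x_i-\mathbb E_\nu x_i)=(1-\eta)(N-\mathbb E_\nu N).$$

This proves (3.1).

Now take the pinning in which every index is free. The numbers $q^p(J,J')$ are the jump rates of $J(\tau)$, and they are bounded and measurable in $\tau$. The right side of (3.1) is $\frac d{d\tau}\mu_{e^\tau}(J)$. So $\mu_{e^\tau}$ solves the forward equation of the process. That equation is a finite linear system with bounded coefficients, and its solution with given initial value is unique. □

Next we show that a single sample is a good pivot block.

**LEMMA 3.2.** *If $J$ has distribution $\mu_t$ then $\mathbb E\|M(J,t)\|_F\le2n$. Moreover, if $|J|=r$ and $\det B_J>0$ then $S_J=0$.*

*Proof.* The matrix $M=M(J,t)$ is the principal pivot transform of $tB$: if $v=tBu$, then $M$ maps $(v_J,u_R)$ to $(u_J,v_R)$. The inner product of these two vectors is $u^Tv\ge0$, and $(v_J,u_R)$ is arbitrary. Hence $M$ is accretive. Tucker's formula (see [21]) states that, for every index set $T$,

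$$\det M_T=\frac{\det(tB)_{J\triangle T}}{\det(tB)_J}=\frac{\mu_t(J\triangle T)}{\mu_t(J)}, \tag{3.3}$$

where $\triangle$ denotes symmetric difference.

Since $M+M^T$ is positive semidefinite, $(m_{ij}+m_{ji})^2\le4m_{ii}m_{jj}$. Equivalently,

$$m_{ij}^2+m_{ji}^2\le2m_{ii}m_{jj}+2\det M_{\{i,j\}}\qquad(i\ne j). \tag{3.4}$$

Summing over pairs and adding the squared diagonal entries,

$$\|M\|_F^2\le(\operatorname{trace}M)^2+2\sum_{|T|=2}\det M_T .$$

By (3.3), $\mathbb E\det M_T\le1$ for each fixed $T$. Subadditivity and concavity of the square root now give

$$\mathbb E\|M\|_F\le n+\sqrt{n(n-1)}\le2n .$$

If $|J|=r$, all larger principal minors of $B$ vanish. By (3.3), so do all principal minors of $tS_J$. Then (3.4) forces $S_J=0$. □

The last assertion shows that $r=\operatorname{rank}B$.

**LEMMA 3.3.** *Each pass through Algorithm DP satisfies (2.5) with probability greater than $1/2$.*

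*Proof.* Let $J(\tau)$ be the process of Theorem 3.1 on all of $[\tau_-,\tau_+]$. On $\mathcal T$ we drive it with the same random numbers as the algorithm.

Let $\tau$ be an endpoint of a component of $\mathcal T$. Then $\ell$ is affine on $[\tau-h,\tau+h]$, with some slope $k(\tau)=k$. Comparing the terms that define $\ell$ at $\tau\pm h$ gives

$$c_je^{j\tau}\le e^{-h|j-k|}\,c_ke^{k\tau}\qquad\text{for all }j.$$

Therefore

$$\Pr\bigl(|J(\tau)|\ne k(\tau)\bigr)\le\frac2{e^h-1}=\frac1{16n}.$$

There are at most $2n$ endpoints. So the event $\mathcal E$ that $|J(\tau)|=k(\tau)$ at all of them has probability at least $7/8$.

We have $k(\tau_-)=0$ and $k(\tau_+)=r$, and the slopes at the two ends of any gap in $\mathcal T$ are equal. On $\mathcal E$, the increasing process therefore starts at $\emptyset$, makes no move in a gap, and ends with $r$ elements. It then coincides with the process run by the algorithm.

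Let $\Omega$ be the sum of $\|M(J,e^\tau)\|_F$ over the moves of $J(\cdot)$ at times $\tau\in\mathcal T$, where $J$ is the set being left, plus $\|M(J(\tau_+),e^{\tau_+})\|_F$. On $\mathcal E$, this bounds the sum in (2.5). The total jump rate is at most $n(n-1)$, so Theorem 3.1 and Lemma 3.2 give

$$\mathbb E\,\Omega\le n(n-1)\int_{\mathcal T}\mathbb E\|M(J(\tau),e^\tau)\|_F\,d\tau+2n\le4hn^3(n-1)+2n\le4hn^4 .$$

By Markov's inequality, $\Omega>12hn^4$ with probability at most $1/3$. A pass thus fails with probability at most $1/8+1/3<1/2$. □

*Proof of Theorem 1.1.* The case $A=0$ is trivial. Otherwise choose a diagonal matrix $\Sigma$ with entries $\pm1$ such that $B=\Sigma A$ is accretive, and run Algorithm DP on $B$. For a saddle point matrix, the partition (1.2) supplies $\Sigma$. If the partition is not given, it can be found as follows. An index with a nonzero diagonal entry takes the sign of that entry. An index $i$ with $a_{ii}=0$ must have the sign opposite to that of each $j$ with $a_{ij}\ne0$. These constraints are solved by a two-coloring, and any solution gives the same nonzero part of the diagonal blocks as (1.2).

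A pass makes an expected $O(n^3\log n)$ calls to Algorithm STEP. Computing the $c_k$ and testing (2.5) cost $O(n^4)$ operations. By Lemma 3.3, the expected total cost is $O(n^6\log n)$.

Order the indices as $T_1,\dots,T_m$, followed by those outside $J_m$. By (2.3), block elimination in this order has nonsingular pivots of order 1 or 2. By Lemma 3.2, it ends with a zero Schur complement. Complete $D$ with zeros, and complete $L$ and $U$ with an identity block. If $A$ is symmetric or skew-symmetric, so are its Schur complements, and (c) follows.

The factors, principal submatrices, and Schur complements of $A$ and $B$ differ only in the signs of rows and columns. It therefore suffices to prove (a) and (b) for $B$.

(a) Partition $L$ after the indices in $J_s$. Then

$$L=\begin{bmatrix}L_{11}&0\\ Y_{J_s}L_{11}&L_{22}\end{bmatrix},\qquad L^{-1}=\begin{bmatrix}L_{11}^{-1}&0\\ -L_{22}^{-1}Y_{J_s}&L_{22}^{-1}\end{bmatrix}.$$

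The diagonal blocks of $L$ are identity matrices. Hence the part of block column $s$ of $L$ below the diagonal is a submatrix of $Y_{J_s}$. For $s<m$, the part of block row $s+1$ of $L^{-1}$ to the left of the diagonal is a submatrix of $-Y_{J_s}$. For $s=m$ we have $L_{22}=I$, so the remaining rows of $L^{-1}$ contribute $-Y_{J_m}$. By (2.5),

$$\max\bigl(\|L-I\|_F,\ \|L^{-1}-I\|_F\bigr)\le\sum_{s=1}^m\|Y_{J_s}\|_F\le\gamma-1 .$$

The same argument with $X_{J_s}$ applies to $U$.

(b) Let $J=J_s$ and $k=|J|$, and drop the subscript from $X$, $Y$, $S$. Put

$$\rho=(1+\|X\|_2^2)^{1/2}(1+\|Y\|_2^2)^{1/2},\qquad \theta=\rho+\|B_J^{-1}\|_2\|S\|_2 .$$

The arithmetic–geometric mean inequality, with (2.4) and (2.5), gives

$$\theta\le1+\tfrac12\|M(J,t_s)\|_F^2\le\gamma^2 .$$

With the indices of $J$ placed first,

$$B=\begin{bmatrix}I\\ Y\end{bmatrix}B_J\begin{bmatrix}I&X\end{bmatrix}+\begin{bmatrix}0&0\\0&S\end{bmatrix}.$$

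Thus $\sigma_k(B)\le\rho\,\sigma_{\min}(B_J)+\|S\|_2=\theta\,\sigma_{\min}(B_J)$. If $S$ is nonsingular then also

$$B^{-1}=\begin{bmatrix}-X\\ I\end{bmatrix}S^{-1}\begin{bmatrix}-Y&I\end{bmatrix}+\begin{bmatrix}B_J^{-1}&0\\0&0\end{bmatrix},$$

so

$$\frac1{\sigma_{k+1}(B)}=\sigma_{n-k}(B^{-1})\le\frac\rho{\|S\|_2}+\|B_J^{-1}\|_2=\frac\theta{\|S\|_2}.$$

The inequality $\|S\|_2\le\theta\,\sigma_{k+1}(B)$ does not use accretivity, and it extends to singular $S$ by continuity. □

## 4. Consequences for modified Cholesky factorization

For a symmetric matrix $Z$, let $Z_+$ be obtained by setting its negative eigenvalues to zero. Given (1.1) and $\delta\ge0$, the algorithm of [8] replaces $D$ by $D+(\delta I-D)_+$. The resulting perturbation of $A$ is

$$E=P^TL(\delta I-D)_+L^TP. \tag{4.1}$$

The benchmark is $(\delta I-A)_+$. In every unitarily invariant norm, this is a smallest symmetric perturbation that raises all eigenvalues of $A$ to at least $\delta$.

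We follow the analysis in [8], which uses Ostrowski's theorem [16]. That theorem states that if $Z$ is symmetric and $L$ is nonsingular, then $\lambda_j(LZL^T)=\theta_j\lambda_j(Z)$ with $\|L^{-1}\|_2^{-2}\le\theta_j\le\|L\|_2^2$.

**COROLLARY 4.1.** *Let $A$ be a saddle point matrix, factorized as in Theorem 1.1, and define $E$ by (4.1).*

(i) *For every $j$, $\lambda_j(A)=\theta_j\lambda_j(D)$ with $\gamma^{-2}\le\theta_j\le\gamma^2$.*

(ii) *In every unitarily invariant norm, $\|E\|\le\gamma^4\|(\gamma^2\delta I-A)_+\|$. In particular, $E=0$ if $\lambda_{\min}(A)\ge\gamma^2\delta$.*

(iii) *If $\lambda_{\min}(A)\le0$ then $\|E\|_2\le\gamma^4\bigl(\delta-\lambda_{\min}(A)\bigr)$.*

(iv) *If $\delta>0$ then $\lambda_{\min}(A+E)\ge\gamma^{-2}\delta$ and*

$$\kappa_2(A+E)\le\gamma^4\max\bigl(1,\ \gamma^2\lambda_{\max}(A)/\delta\bigr).$$

*Proof.* Part (i) is Ostrowski's theorem combined with Theorem 1.1(a). Applied to (4.1), the same theorem shows that the eigenvalues of $E$ are nonnegative and, suitably numbered, at most $\gamma^2(\delta-\lambda_j(D))_+$. By (i), this quantity is at most

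$$\bigl(\gamma^2\delta-\lambda_j(A)\bigr)_+\quad\text{if }\lambda_j(A)\ge0,\qquad \gamma^2\delta+\gamma^4|\lambda_j(A)|\quad\text{if }\lambda_j(A)<0 .$$

Parts (ii) and (iii) follow. For (iv), the eigenvalues of $D+(\delta I-D)_+$ lie between $\delta$ and $\max(\delta,\gamma^2\lambda_{\max}(A))$, and we apply Ostrowski's theorem once more. □

For saddle point matrices, the three accuracy objectives (O1)–(O3) of [8] are therefore met to within polynomial factors. By (i), $D$ gives the sign of every eigenvalue and its magnitude to within a polynomial factor, however small that eigenvalue is.

## 5. Comparison with the BBK strategy

The improvement is not only in the bounds: BBK pivoting can perform exponentially badly on a saddle point matrix.

Let $n\ge3$ and $\epsilon=(2/3)^{n-2}$. Let $L_0$ be unit lower bidiagonal with subdiagonal entries $-3/2$, and put

$$A=L_0D_0L_0^T,\qquad D_0=\operatorname{diag}(1/\epsilon,\dots,1/\epsilon,\,1,\,-9/4).$$

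The leading submatrix of order $n-1$ is positive definite and $a_{nn}=0$, so $A$ has the form (1.2).

The BBK strategy accepts the leading diagonal entry if its modulus is at least $\alpha=(1+\sqrt{17})/8$ times that of every entry below it. Since $3\alpha/2<1$, the strategy makes no interchanges and returns $L_0$ and $D_0$. Thus $\|L_0^{-1}\|_2\ge(3/2)^{n-1}$. For $0\le\delta\le\epsilon$, the perturbation (4.1) has norm $9/4+\delta$.

To estimate $\lambda_{\min}(A)$, let $\|u\|_2=1$ and put $w_k=u_k-\frac32u_{k+1}$ for $k\le n-2$. Solving this recurrence gives $|u_{n-1}|\le\epsilon+\|w\|_2$. Hence

$$u^TAu=\frac{\|w\|_2^2}\epsilon+u_{n-1}^2-3u_{n-1}u_n\ge\frac{\|w\|_2^2}\epsilon-3\|w\|_2-3\epsilon\ge-\frac{21}4\epsilon .$$

With BBK pivoting we therefore have

$$\frac{\|E\|_2}{\delta-\lambda_{\min}(A)}\ge\frac9{25}\Bigl(\frac32\Bigr)^{n-2}.$$

With Algorithm DP the same ratio is at most $\gamma^4$.

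No strategy can achieve a bound on $\kappa_2(L)$ that is independent of $n$. We adapt an argument of Higham and Higham [15]. Let $n=2m$, let $Q$ be a Hadamard matrix of order $m$ scaled to be orthogonal, and take

$$A=\begin{bmatrix}0&Q^T\\ Q&0\end{bmatrix}=A^{-1}.$$

In any block elimination, the first pivot and the inverse of the last pivot are nonsingular principal submatrices of $A$. Each is therefore $2\times2$, with zero diagonal and off-diagonal entries $\pm m^{-1/2}$. The first block column of $L$ and the last block row of $L^{-1}$ then have norm $m^{1/2}$. So $\kappa_2(L)\ge n/2$ for every pivot order.

## 6. Concluding remarks

For saddle point and skew-symmetric matrices, exponential ill conditioning of $L$ can always be avoided by the choice of pivots, and suitable pivots can be found in expected polynomial time. Theorem 3.1 may also be useful elsewhere. Its proof applies to any family $\mu_t(J)\propto t^{|J|}w(J)$ with $w\ge0$ that satisfies the conclusion of Lemma 2.1.

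Two limitations should be stated plainly. First, Algorithm DP is far more expensive than a Cholesky factorization, so it does not meet the cost objective (O4) of [8]. We have not studied it in floating point arithmetic, and we do not expect the exponent in $\gamma$ to be optimal.

Second, we have not settled Q1 for an arbitrary symmetric matrix. The natural extension, with weights $t^{|J|}|\det A_J|$, is not stochastically increasing. To see this, let $e\in\mathbb R^m$ be the vector of ones and take

$$A=\begin{bmatrix}I_m&e\\ e^T&m/2\end{bmatrix}.$$

The odds that the last index belongs to $J$ are $t\,\mathbb E|m/2-\xi|$, where $\xi$ is binomial with parameters $m$ and $t/(1+t)$. These odds are at least $m/12$ at $t=1/2$ and at most $\sqrt m/2$ at $t=1$. For $m>36$ they decrease, so no nested coupling of these distributions exists. Extending Theorem 1.1 to the general symmetric indefinite factorization [5] will need different weights or a different argument.
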